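# A Stronger Formulation for Stochastic Survivable Network Design and Its Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ljubić, Mutzel and Zey showed that orienting the second stage strengthens the undirected cut model of the two-stage stochastic survivable network design problem. We extend their strongest model by polynomially many variables and constraints, keeping its decomposition into scenarios. The new LP bound is never smaller, and on some instances with $n$ nodes it is larger by a factor $\Omega(\sqrt n)$. Orientation, in contrast, gains at most a factor of two.

The improvement also holds in the worst case. Fix $0<\varepsilon<1$ and consider instances with arbitrary scenario-dependent costs, requirements at most $n^{1-\varepsilon}$, and at most $2^{n^{1-\varepsilon}}$ scenarios. On this class the earlier models have integrality gap $\Omega(n/\log n)$, even if every scenario is replaced by its integer hull. The new model has gap at most $n/2^{\Omega(\sqrt{\log n})}$, and a randomized polynomial-time rounding attains this bound.

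## 1 Introduction

*Motivation.* In the two-stage stochastic survivable network design problem (SSNDP), some edges of a graph are bought in advance. Then one of $K$ scenarios occurs, with its own prices and edge-connectivity requirements, and the network must be completed. The aim is to minimize the expected total cost.

Exact methods for this problem depend on good LP bounds. The known cut models link the scenarios only through the first-stage edge variables. Different scenarios can therefore read the same fractional first stage as mixtures of very different edge sets. No inequality for a single scenario prevents this. We show how to limit this effect at polynomial size.

*Previous work.* Ljubić, Mutzel and Zey [14] introduced two semi-directed models, building on Magnanti and Raghavan [16] and on Bomze et al. [2]. They proved that $(SD_2)$ is strictly stronger than $(SD_1)$, which is strictly stronger than the undirected model $(UD)$. Their journal article [15] adds facet results, and Zey [20] compares further models for the stochastic Steiner tree problem. Convexifying each scenario exactly gives the Lagrangian bound of Carøe and Schultz [3]. Cifuentes, Dey and Xu [7] strengthen this bound for general binary programs by also coupling monomials of the shared variables.

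Approximation results mostly restrict the costs or the requirements. With proportional costs in the two stages, there is a constant factor for Steiner forests [12], and higher connectivity is treated in [11]. A polylogarithmic factor is known for Steiner trees when all scenarios have the same second-stage costs [10], and a logarithmic factor for spanning trees [8].

With arbitrary costs, the Steiner tree case is already as hard as Label Cover [10]. Applying Jain's algorithm [13] to each scenario separately gives the factor $2K$. Sublinear ratios are known for the related problems Min-Rep [4] and minimum monotone satisfying assignment of bounded depth [6]. For the SSNDP with arbitrary costs and $K=n$, we know of no earlier polynomial-size model or polynomial-time algorithm with a guarantee below $n/\operatorname{polylog} n$.

*Our Contribution.* We define a model $(SD_3)$. Let the graph have $n$ nodes and $m$ edges, let $R\ge1$ be the largest requirement, and put
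$$\Lambda=\lceil \ln(20K)+2R\ln n\rceil .$$
Write $LP(\cdot)$ for the value of a relaxation and $OPT$ for the integer optimum. The symbol $\log$ means $\log_2$. Let $(SH)$ be the relaxation that uses the integer hull of every scenario, so $LP(SH)\ge LP(SD_2)$.

**Theorem 1.**

**(a)** *$(SD_3)$ models the SSNDP correctly, extends $(SD_2)$ by polynomially many continuous variables and constraints, and decomposes by scenario. Every instance satisfies $LP(SD_3)\ge LP(SD_2)$.*

**(b)** *For infinitely many $n$, some instance with $R=1$ and $K\le n$ has $LP(SD_3)\ge\Omega(\sqrt n)\cdot LP(SH)$.*

**(c)** *For infinitely many $n$, some instance with $R=1$ and $K\le n$ has $OPT\ge\Omega(n/\log n)\cdot LP(SH)$.*

**(d)** *Every instance with $\Lambda\le n/16$ satisfies*
$$OPT\le O\!\left(n\cdot 2^{-\frac12\sqrt{\log(n/\Lambda)}}\right)\cdot LP(SD_3).$$
*A solution within this bound can be found in expected polynomial time.*

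Parts (a) and (b) extend the chain of [14] by a model that can be stronger by a polynomial factor. Parts (c) and (d) separate the worst-case gaps by more than any power of $\log n$ on the class $R,\log K\le n^{1-\varepsilon}$, for fixed $0<\varepsilon<1$. Section 3 shows that some restriction on $K$ is necessary.

The model singles out the $\ell$ most expensive first-stage edges. Its first stage records their pairs and triples, and each scenario describes its paths by repeatedly bisecting them at these edges. One random sample of first-stage edges then serves all scenarios. The cheaper edges are handled with the help of a spanning forest, which costs at most $n/\ell$ times the LP value.

Several ingredients are classical. Product variables come from Sherali and Adams [19], and unions of polytopes from Balas [1]. Recursion on the midpoint of a path goes back to Savitch [18] and was used for approximation by Chekuri and Pál [5]. Rounding by repeated conditioning along a tree appears in [9, 17]. Our lower-bound instances follow the usual Min-Rep pattern, cf. [4].

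The results are theoretical: the model is large, and we report no computations. We do not claim that $(SD_3)$ dominates $(SH)$ on every instance, or that the bound in (d) is optimal.

## 2 ILP models

**Problem Definition.** Let $G=(V,E)$ be a simple undirected graph without isolated nodes, with first-stage costs $c^0\ge0$. Scenario $k\in\mathcal K=\{1,\dots,K\}$ has probability $p^k>0$, costs $c^k\ge0$, and symmetric integer requirements $r^k_{ij}\ge0$. All data are rational.

A solution consists of $E^0\subseteq E$ and sets $E^k\subseteq E\setminus E^0$ such that $E^0\cup E^k$ contains $r^k_{ij}$ edge-disjoint $i$–$j$ paths, for all $k,i,j$. Its incidence vector $x=(x^0,\dots,x^K)$ has cost
$$c(x)=c^0x^0+\sum_{k\in\mathcal K}p^kc^kx^k .$$
We assume that a solution exists. As in [14], each $r^k$ is *unitary*: the pairs with positive requirement form a connected graph. Only the comparison with the semi-directed models and the validity of $(SD_2)$ use this assumption.

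Let $\delta(W)$ be the set of edges with exactly one end in $W$, and let $r^k(W)=\max\{r^k_{ij}:i\in W,\ j\notin W\}$. For a vector $w$ and an edge set $D$, write $w(D)=\sum_{e\in D}w_e$.

We use two standard results.

- **Jain's theorem** [13]. Given requirements $r$, nonnegative costs, and $w\in[0,1]^E$ with $w(\delta(W))\ge r(W)$ for all $W$, one can find in polynomial time an edge set that satisfies $r$ and costs at most twice as much as $w$.
- **Chernoff's bound.** If a sum of independent $[0,1]$-valued variables has mean at least $\theta$, then it is below $\theta/2$ with probability at most $e^{-\theta/8}$.

### 2.1 Undirected and semi-directed models

The relaxation of $(UD)$ consists of all $x\ge0$ with
$$(x^0+x^k)(\delta(W))\ge r^k(W),\qquad x^0+x^k\le\mathbf 1\qquad\forall k\in\mathcal K,\ \emptyset\ne W\subsetneq V.\tag{1}$$

For $(SD_2)$, each scenario has a root of highest requirement. Put $f^k(W)=r^k(W)/2$ if $r^k(W)\ge2$. Put $f^k(W)=1$ if $r^k(W)=1$ and $W$ avoids the root, and $f^k(W)=0$ otherwise. With nonnegative arc variables $z^k$, and after substituting $y^k=x^0+x^k$ in [14], the constraints are $x\ge0$ and
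$$z^k(\delta^-(W))\ge f^k(W),\qquad x^0_e\le z^k_{ij}+z^k_{ji}\le x^0_e+x^k_e\le1\qquad\forall k,\ W,\ e=\{i,j\}.\tag{2}$$
Here $\delta^-(W)$ is the set of arcs entering $W$. In the integer models, $x$ is binary.

The relaxation $(SH)$ requires each $(x^0,x^k)$ to be a convex combination of binary pairs that are feasible for scenario $k$. Write $\mathcal P$ for the projection of a relaxation onto $x$. By Lemmas 2–4 of [14], $(SD_2)$ is a correct model and
$$\mathcal P_{SH}\subseteq\mathcal P_{SD_2}\subseteq\mathcal P_{SD_1}\subseteq\mathcal P_{UD}.$$
This entire chain gains at most a factor of two.

**Lemma 1.** *Every instance satisfies $LP(SH)\le2\,LP(UD)$.*

*Proof.* Let $x\in\mathcal P_{UD}$, and let $P^k$ be the convex hull of the edge sets satisfying $r^k$. By Jain's theorem and the separation theorem, $2(x^0+x^k)$ dominates a point of $P^k$. Since $P^k$ is closed upwards within $[0,1]^E$, it contains $\hat y^k=\min\{\mathbf 1,2(x^0+x^k)\}$.

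Put $\hat x^0=\min\{\mathbf 1,2x^0\}$ and $\hat x^k=\hat y^k-\hat x^0$, so that $0\le\hat x\le2x$. Draw a feasible set with marginals $\hat y^k$, and assign each of its edges $e$ to the first stage with probability $\hat x^0_e/\hat y^k_e$. The resulting pair has mean $(\hat x^0,\hat x^k)$. Hence $\hat x\in\mathcal P_{SH}$. □

**Layered instances.** Fix $t,q\ge2$ and $\Gamma=q^3$. Take disjoint edges $e_{\alpha,\beta}$, called *links*, for layers $\alpha=1,\dots,t$ and $\beta\in\mathbb Z_q$. Each has a left and a right end. Merge the left ends of layer 1 into a node $s$, and the right ends of layer $t$ into a node $s'$. Join every right end of layer $\alpha<t$ to every left end of layer $\alpha+1$ by a *connector*. Then $n=2(t-1)q+2$.

The scenarios are equally likely, and each requires only one $s$–$s'$ path. A scenario is given by a vector $\xi\in\mathbb Z_q^{t-1}$. Its *free* edges are the connectors from $e_{\alpha,\beta}$ to $e_{\alpha+1,\beta+\xi_\alpha}$. In the first stage, links cost 1 and connectors cost $\Gamma$. In the second stage, free edges cost 0 and all other edges cost $K\Gamma$.

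In each scenario, the links and free edges form $q$ edge-disjoint $s$–$s'$ paths, called *routes*. Choose a route uniformly, buy its links in the first stage, and buy its connectors in the second. On average every link has value $1/q$, whatever the scenario. Thus
$$LP(SH)\le t.\tag{3}$$

**Lemma 2.** *For $q=2^t$, some layered instance with $K=2q+2\le n$ has $OPT>tq/4$. Hence Theorem 1(c) holds.*

*Proof.* Choose $2q$ vectors $\xi$ independently and uniformly. Fix a set $F$ of at most $tq/4$ links, containing a fraction $\gamma_\alpha$ of layer $\alpha$. In one random scenario, the expected number of routes with all links in $F$ is
$$q\prod_\alpha\gamma_\alpha\le q\,4^{-t}=1/q,$$
by the inequality of arithmetic and geometric means. So all $2q$ scenarios have such a route with probability at most $2^{-2tq}$. There are at most $2^{tq}$ sets $F$. Hence, for some choice of the vectors, no such $F$ serves all scenarios.

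Add the all-zero and all-one vectors as two more scenarios. This ensures the normalization $\sum_kp^kc^k\ge c^0$ assumed in [14].

A solution of cost below $\Gamma$ buys only links in the first stage and only free edges in the second. Its first stage must contain the links of a route of every scenario. Therefore $OPT>tq/4$. By (3), the gap exceeds $q/4=\Omega(n/\log n)$. □

### 2.2 Lifted model

Number the edges so that $c^0_{e_1}\ge\dots\ge c^0_{e_m}$. For $d\ge1$ and $\tau\in\{1,\dots,m\}$, put
$$\ell=2^d-1,\qquad L=2\ell+1,\qquad H=\{e_1,\dots,e_\tau\}.$$
We define a polytope $B(d,\tau)$, called a *block*. It represents solutions whose $\ell$ most expensive first-stage edges are exactly $E^0\cap H$. The block with $\tau=m$ also represents solutions with $|E^0|<\ell$.

An *anchor* is either an orientation of an edge of $H$ or a special symbol $\circ$. The letters $a,b,g$ range over anchors. For $a\ne\circ$, let $e(a)$ be the underlying edge and write $x^0_a=x^0_{e(a)}$. Put $x^0_\circ=1$.

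All variables are nonnegative. The variables $\mu_{ab}$ and $\mu_{abg}$ are symmetric in their indices and stand for the products $x^0_ax^0_b$ and $x^0_ax^0_bx^0_g$. The vector $u^k_{ab}\in\mathbb R^E$ stands for $x^0_ax^0_b\,x^k$, restricted to $E\setminus H$ when $k=0$. Sums over anchors run over ordered tuples. We require
$$x^0(H)\le\ell,\ \text{ with equality if }\tau<m,\qquad x^0+x^k\le\mathbf 1\quad\forall k\in\mathcal K,\tag{4}$$
$$\mu_{\circ\circ}=1,\qquad\sum_b\mu_{ab}\le Lx^0_a\quad\forall a,\qquad\sum_g\mu_{abg}\le L\mu_{ab}\quad\forall a,b,\tag{5}$$
$$\sum_{a,b}u^k_{ab}\le L^2x^k\quad\forall k\in\{0\}\cup\mathcal K,\qquad u^0_{ab}(H)=0\quad\forall a,b.\tag{6}$$
Constraints (4) and (5) imply
$$\sum_{a,b}\mu_{ab}\le L^2.\tag{7}$$

A *demand* is a triple $(k,i,j)$ with $r=r^k_{ij}\ge1$. For this demand, regard $\circ$ as an artificial arc with tail $j$ and head $i$. A *segment of type $(a,b)$* is a piece of an $i$–$j$ walk that leads from the head of $a$ to the tail of $b$. A segment is either a *leaf*, or it is *split* at an anchor $g\ne\circ$ into segments of types $(a,g)$ and $(g,b)$ on the next level.

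Each demand has its own copy of the following variables, for levels $h=0,\dots,d$:

- $\pi^h_{ab}$ counts leaves of type $(a,b)$ on level $h$.
- $\sigma^h_{agb}$ counts segments of type $(a,b)$ on level $h$ that are split at $g$. It is fixed to zero if $g=\circ$ or $h=d$.
- $\varphi_{ab}$ is a flow in the bidirected graph that routes the leaves of type $(a,b)$.

Write $\bar\pi_{ab}=\sum_h\pi^h_{ab}$ and $\bar\sigma^h_{ab}=\sum_g\sigma^h_{agb}$. Let $\varphi_{ab}(e)$ be the total flow on the two arcs of $e$. We require $\varphi_{ab}$ to send $\bar\pi_{ab}$ units from the head of $a$ to the tail of $b$. It is a circulation if these nodes coincide. For all indices, we further require
$$\pi^0_{ab}+\bar\sigma^0_{ab}=\begin{cases}r,&a=b=\circ,\\0,&\text{otherwise,}\end{cases}\tag{8}$$
$$\pi^h_{ab}+\bar\sigma^h_{ab}=\sum_g\big(\sigma^{h-1}_{abg}+\sigma^{h-1}_{gab}\big)\qquad(h\ge1),\tag{9}$$
$$\sigma^h_{agb}\le\mu_{abg},\qquad\qquad\bar\pi_{ab}\le\mu_{ab}\ \text{ if }(a,b)\ne(\circ,\circ),\tag{10}$$
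$$\varphi_{ab}(e)\le u^0_{ab}(e)+u^k_{ab}(e),\tag{11}$$
$$\sum_{a,b}\varphi_{ab}(e)+\sum_{h,a,b}\ \sum_{g:\,e(g)=e}\sigma^h_{agb}\le x^0_e+x^k_e.\tag{12}$$
This completes the definition of $B(d,\tau)$.

Let $\mathcal B_d$ be the convex hull of the projections of $B(d,1),\dots,B(d,m)$ onto $x$. It has the usual extended formulation [1]. Take one copy of all variables for each $\tau$, and multiply the constant terms in that copy by $\lambda_\tau\ge0$. Require $\sum_\tau\lambda_\tau=1$, and let $x$ be the sum of its copies. By (4), a copy with $\lambda_\tau=0$ contributes nothing to $x$.

The new model is
$$(SD_3)\qquad\min\big\{c(x):\ (x,z)\text{ satisfies (2)},\ \ x\in\mathcal B_d\ \text{ for }d=1,\dots,\lceil\log n\rceil,\ \ x\text{ binary}\big\}.$$
It adds $O(Kn^2m^4\log^2n)$ variables and constraints to $(SD_2)$. The cuts in (2) can be separated by minimum cut computations, so the relaxation is solvable in polynomial time.

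**Lemma 3.** *The binary vectors $x$ that are feasible for $(SD_3)$ are exactly the solutions of the SSNDP.*

*Proof.* Since $(SD_2)$ is correct, it suffices to show that every solution lies in every $\mathcal B_d$.

Let $e_\tau$ be the $\ell$-th edge of $E^0$ in our order, and take $\tau=m$ if $|E^0|<\ell$. Then (4) holds, and at most $L$ anchors have $x^0_a=1$. Giving $\mu$ and $u$ their intended product values satisfies (5) and (6).

For a demand, choose $r$ edge-disjoint $i$–$j$ paths in $E^0\cup E^k$. Each is a segment of type $(\circ,\circ)$ on level 0. Declare a segment a leaf if it contains no edge of $E^0\cap H$. Otherwise split it at a median such edge, oriented along the path. A segment on level $h$ then contains at most $2^{d-h}-1$ such edges, so all segments on level $d$ are leaves.

Let $\pi$ and $\sigma$ count the leaves and splits, and let $\varphi_{ab}$ be the sum of the leaves of type $(a,b)$. The flow conditions, (8) and (9) hold by construction. Each edge is used at most once, and only anchors with $x^0_a=1$ occur. This gives (10) and (12). Leaves use only edges of $(E^0\setminus H)\cup E^k$, which gives (11). □

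### 2.3 Strength of the lifted model

A fractional point of a block defines a random $i$–$j$ walk for each demand, as follows.

Start with one segment of type $(\circ,\circ)$ on level 0. Independently, a segment of type $(a,b)$ on level $h$ becomes a leaf or is split at $g$, with probabilities proportional to $\pi^h_{ab}$ and $\sigma^h_{agb}$. Call the resulting binary tree the *shape*.

For each leaf of type $(a,b)$, independently draw a path from a flow decomposition of the unit flow $\varphi_{ab}/\bar\pi_{ab}$. Use the empty path if its two ends coincide. This path uses $e$ with probability at most $\varphi_{ab}(e)/\bar\pi_{ab}$. The leaf paths and split anchors, read from left to right, form an $i$–$j$ walk.

Let $\nu$ be $r$ times the probability measure of this experiment. Induction on $h$, using (8) and (9), shows that the number of level-$h$ leaves of type $(a,b)$ has $\nu$-integral $\pi^h_{ab}$. Likewise, the number of splits of such segments at $g$ has $\nu$-integral $\sigma^h_{agb}$. In particular, (12) gives
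$$\nu(\text{the walk uses }e)\le1\qquad\forall e\in E.\tag{13}$$

**Lemma 4.** *Every instance satisfies $\mathcal P_{SD_3}\subseteq\mathcal P_{SD_2}$. For every $d\ge1$, some instance with $n=8L^2+2$, $K=4L^2$ and $R=1$ has $LP(SH)\le2$ and $LP(SD_3)\ge\ell$. Hence Theorem 1(b) holds.*

*Proof.* The inclusion holds by definition. Take the layered instance with $t=2$, $q=4L^2$, and one scenario for each $\xi\in\mathbb Z_q$. By (3), $LP(SH)\le2$. It suffices to show that no block $B(d,\tau)$ has a point of cost below $\ell$.

Suppose there is such a point. All first-stage costs are at least 1, so (4) forces $\tau=m$. Then $H=E$ and $u^0=0$. The total $x^0$-value of the connectors is below $\ell/\Gamma$. For each $k$, so is the total $x^k$-value of the edges that are not free.

Consider the random walk of scenario $\xi$. By (11) and (6), its leaf paths use an edge that is not free with probability at most $L^2\ell/\Gamma$. By (10) and (5), it has a split at a connector with probability at most $2dL^2\ell/\Gamma$. Since $\Gamma=64L^6$ and $2d+1\le L$, neither event occurs with probability at least $1/2$.

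In that case all split anchors are links, and all leaf paths consist of free connectors. The first split anchor lies in layer 1 and the last in layer 2. So some leaf has a type $(a,b)$ with $a$ in layer 1 and $b$ in layer 2. Its path consists of free connectors, so $e(a)=e_{1,\beta}$ and $e(b)=e_{2,\beta+\xi}$ for some $\beta$.

The sum of $\bar\pi_{ab}$ over these types is therefore at least $1/2$. By (10), so is the sum of $\mu_{ab}$. Different scenarios give disjoint sets of types. Hence $\sum_{a,b}\mu_{ab}\ge q/2=2L^2$, contradicting (7). □

## 3 Decomposition

Place $x^0$, the multipliers $\lambda$, and all copies of $x^0$, $\mu$ and $u^0$ in the master problem. These are $O(m^4\log n)$ variables, regardless of $K$. Their values in the proof of Lemma 3 depend only on $E^0$. Once they are fixed, the remaining constraints split into $K$ independent systems. The relaxation can thus be solved by Benders decomposition with optimality and feasibility cuts. Together with Lemmas 3 and 4, this proves Theorem 1(a).

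Every model of this kind needs some bound on $K$ to achieve the gap in Theorem 1(d). A *formulation with $\kappa$ linking variables* consists of convex sets $C_k\subseteq\mathbb R^\kappa\times\mathbb R^E$, for $k\in\mathcal K$. The first $m$ coordinates of $w\in\mathbb R^\kappa$ are $x^0$. For each $E^0$, its incidence vector must extend to a vector $w(E^0)$ such that $(w(E^0),x^k)\in C_k$ for every $k$ and every feasible recourse $x^k$ to $E^0$. The relaxation minimizes $c(x)$ subject to $(w,x^k)\in C_k$ for all $k$.

**Lemma 5.** *For every even $n\ge4$, there is an instance with $R=1$ and $K<2^n$ on which every formulation with $\kappa$ linking variables has integrality gap $\Omega(n/\log\kappa)$.*

*Proof.* Take $q=n-2$ nodes, each joined to $s$ by a link and to $s'$ by a connector. For every set $S$ of $q/2$ of these nodes, create a scenario whose free edges are the connectors at $S$. Define probabilities, costs and requirements as in the layered instances. A solution of cost below $\Gamma$ must buy a link to every set $S$. Hence $OPT>q/2$.

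In any family of sets $S$, some node belongs to at least half of them. Choosing nodes greedily, any $\kappa+1$ or fewer scenarios can be served with at most $\theta=\lfloor\log(\kappa+1)\rfloor+1$ links and no second-stage cost. So any $\kappa+1$ or fewer of the convex sets
$$\{w\in\mathbb R^\kappa:\ c^0x^0\le\theta,\ \ (w,x^k)\in C_k\text{ for some }x^k\text{ with }c^kx^k\le0\}$$
have a common point. By Helly's theorem, all of them do. The relaxation therefore has value at most $\theta$. □

## 4 Bounding the integrality gap

Fix a point of a block $B(d,\tau)$, with projection $x$. Put
$$\eta=\frac1{4(d+1)L^2},\qquad M=\frac{dL}{\eta},\qquad N=2(2M)^d .$$
Since $L<2^{d+1}$,
$$NL^3/\eta\le2^{3d^2+O(d\log(d+1))}=O\big(2^{4d^2-d}\big).\tag{14}$$

### 4.1 Sampling the expensive edges

A *sampling tree* $\mathcal T$ is generated from $\mu$ alone, so it does not depend on any scenario. Its root has label $(\circ,\circ)$. A vertex with label $(a,b)$ and depth below $d$ performs $M$ independent trials. Each trial returns $g\ne\circ$ with probability $\mu_{abg}/(L\mu_{ab})$, and otherwise returns nothing. A trial that returns $g$ creates two children, labelled $(a,g)$ and $(g,b)$.

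By (5), these probabilities sum to at most one, and every label that occurs has positive $\mu$-value.

Let $F(\mathcal T)\subseteq H$ be the set of edges underlying the anchors in the labels. For $k=0,\dots,K$, put
$$U^k(\mathcal T)=\sum_{\text{vertices of }\mathcal T}\frac{u^k_{ab}}{\eta\,\mu_{ab}},$$
where $(a,b)$ is the label of the vertex.

**Lemma 6.** *We have $\mathbb E\,c^0(F(\mathcal T))\le4NL\,c^0x^0$, and $\mathbb E\,U^k(\mathcal T)\le(NL^2/\eta)\,x^k$ for $k=0,\dots,K$.*

*Proof.* We claim that the expected number of depth-$h$ vertices labelled $(a,b)$ is at most $(2M)^h\mu_{ab}$. This holds for $h=0$. A left child labelled $(a,b)$ arises when a vertex labelled $(a,g)$ draws $b$. By induction and (5), the expected number of these at depth $h+1$ is at most
$$\sum_{g:\,\mu_{ag}>0}(2M)^h\mu_{ag}\cdot M\,\frac{\mu_{abg}}{L\mu_{ag}}\le(2M)^hM\mu_{ab}.$$
Right children are symmetric, which proves the claim.

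In total, label $(a,b)$ occurs at most $N\mu_{ab}$ times in expectation. The bound on $U^k$ now follows from (6). By (5), an anchor $a$ occurs in labels at most $2NLx^0_a$ times in expectation. Each edge underlies two anchors, which gives the bound on $F(\mathcal T)$. □

The next lemma is the main step. It shows that a sampling tree helps any given demand to bypass any small edge set.

Fix a demand $(k,i,j)$ and a set $Q\subseteq E$ with $\Delta=r^k_{ij}-|Q|\ge1$. Define
$$Y(\mathcal T)=\min\big\{(U^0(\mathcal T)+U^k(\mathcal T))(\delta(W)\setminus Q):\ i\in W,\ j\notin W,\ \delta(W)\cap F(\mathcal T)\subseteq Q\big\},$$
where $\min\emptyset=\infty$.

**Lemma 7.** *Either $Y(\mathcal T)\ge\Delta$ for every $\mathcal T$, or $\mathbb E\min\{1,Y(\mathcal T)\}\ge\Delta/(12L)$.*

*Proof.* Consider the random walk of the demand. Call a level-$h$ segment of type $(a,b)$ *rare* if it is a leaf and $\pi^h_{ab}<\eta\mu_{ab}$, or if it is split and $\bar\sigma^h_{ab}<\eta\mu_{ab}$. By (7), the outcomes containing a rare segment have $\nu$-measure at most $2(d+1)\eta L^2=1/2$.

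Call an outcome *good* if it has no rare segment and its walk avoids $Q$. By (13),
$$\nu(\text{good})\ge\Delta-\tfrac12\ge\Delta/2 .$$
Hence one of the following two cases applies.

*Case 1: the good outcomes whose root is a leaf have measure at least $\Delta/4$.* Let $W$ separate $i$ from $j$. In each such outcome, the leaf path uses an edge of $\delta(W)\setminus Q$. Hence $\varphi_{\circ\circ}(\delta(W)\setminus Q)\ge\Delta/4$. By (11), the root of $\mathcal T$ alone gives $Y(\mathcal T)\ge\Delta/(4\eta)\ge\Delta$.

*Case 2: the good outcomes whose root is split have measure at least $\Delta/4$.* By (10) and (5), the outcomes with a split root have total measure $\bar\sigma^0_{\circ\circ}\le L$. So, conditional on a split root, the outcome is good with probability at least $\Delta/(4L)$.

We now try to generate the shape inside $\mathcal T$. Assign the root segment to the root of $\mathcal T$ and declare it split. Then process the segments from the top down. Suppose a level-$h$ segment of type $(a,b)$ is assigned to a depth-$h$ vertex labelled $(a,b)$.

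1. Unless it is the root, declare it a leaf or split, with probabilities proportional to $\pi^h_{ab}$ and $\bar\sigma^h_{ab}$. Abort if the segment is rare.
2. If it is split, inspect the $M$ trials of the vertex. Independently accept a trial that returned $g$ with probability
$$\frac{\eta\mu_{ab}}{\bar\sigma^h_{ab}}\cdot\frac{\sigma^h_{agb}}{\mu_{abg}} .$$
Both factors are at most one, because the segment is not rare and (10) holds.
3. For a split segment, abort if no trial is accepted. Otherwise split at the anchor of the first accepted trial, and assign the two new segments to the two children created by that trial.

The trials of a vertex have not been inspected before its segment is processed. Each trial returns $g$ and is accepted with probability $(\eta/L)\,\sigma^h_{agb}/\bar\sigma^h_{ab}$. So some trial is accepted with probability
$$\rho=1-(1-\eta/L)^M\ge1-2^{-d},$$
and the first accepted anchor has distribution $\sigma^h_{agb}/\bar\sigma^h_{ab}$, as in the random walk.

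A shape has at most $2^d-1$ splits, and $\rho^{2^d-1}\ge1/e>1/3$. Thus each shape without rare segments is produced with at least one third of its probability conditional on a split root. After the shape is produced, draw its leaf paths as before. We obtain
$$\Pr[\text{no abort, and the walk avoids }Q]\ge\Delta/(12L).\tag{15}$$

Now condition on $\mathcal T$ and on a shape produced without aborting. Let $W$ be any set in the definition of $Y(\mathcal T)$. A walk that avoids $Q$ uses an edge of $\delta(W)\setminus Q$. This edge is not in $F(\mathcal T)$, so it does not underlie a split anchor. It therefore lies on a leaf path.

A leaf of type $(a,b)$ is not rare, so $\bar\pi_{ab}\ge\eta\mu_{ab}$. By (11), its path uses $e$ with probability at most
$$\frac{u^0_{ab}(e)+u^k_{ab}(e)}{\eta\mu_{ab}} .$$
Distinct leaves are assigned to distinct vertices of $\mathcal T$. By the union bound, the walk avoids $Q$ with conditional probability at most $(U^0(\mathcal T)+U^k(\mathcal T))(\delta(W)\setminus Q)$.

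This holds for every such $W$, so the conditional probability is at most $\min\{1,Y(\mathcal T)\}$. Taking expectations and using (15) proves the lemma. □

### 4.2 Rounding algorithm

**Step 1: Expensive edges.** Generate $J=96L\Lambda$ independent sampling trees $\mathcal T_1,\dots,\mathcal T_J$. Put
$$F_1=\bigcup_{t=1}^JF(\mathcal T_t),\qquad X^k=\frac1{4\Lambda}\sum_{t=1}^JU^k(\mathcal T_t)\quad(k=0,\dots,K).$$
By (6), $X^0$ vanishes on $H$.

**Step 2: Forest.** Let $F_2$ be a maximal forest in $(V,E\setminus H)$.

**Step 3: Cheap edges.** Form $F_3$ by choosing each $e\in E\setminus H$ independently with probability $\min\{1,16\Lambda X^0_e\}$. Buy $E^0=F_1\cup F_2\cup F_3$ in the first stage.

**Step 4: Recourse.** For each $k$, run Jain's algorithm for $r^k$, with cost zero on $E^0$ and cost $c^k$ elsewhere. Let $E^k$ consist of the chosen edges outside $E^0$.

The output is always feasible. To bound the cost of Step 4, define $w^k_e=1$ for $e\in E^0$, and $w^k_e=\min\{1,2X^k_e\}$ otherwise.

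**Lemma 8.** *With probability at least $9/10$, we have $w^k(\delta(W))\ge r^k(W)$ for all $k$ and $W$.*

*Proof.* Fix a demand and a set $Q$ with $\Delta=r^k_{ij}-|Q|\ge1$. By Lemma 7 and Chernoff's bound,
$$\sum_{t=1}^JY(\mathcal T_t)\ge4\Lambda\Delta$$
fails with probability at most $e^{-\Lambda}$. There are at most $Kn^2(m+1)^{R-1}\le Kn^{2R}$ choices of the demand and $Q$. So with probability at least $19/20$, Step 1 yields
$$(X^0+X^k)(\delta(W)\setminus Q)\ge r^k(W)-|Q|\qquad\forall k,\ W,\ Q\supseteq\delta(W)\cap F_1.\tag{16}$$
Fix such an outcome of Step 1. Whatever happens in Step 3, $w^k$ equals one on
$$S^k=F_1\cup F_2\cup\{e:16\Lambda X^0_e\ge1\}\cup\{e:2X^k_e\ge1\}.$$

Given $k$ and $W$, put
$$Q=\delta(W)\cap S^k,\qquad D=\delta(W)\setminus S^k,\qquad\Delta=r^k(W)-|Q|.$$
If $\Delta\le0$, the cut is satisfied. It is also satisfied if $X^k(D)\ge\Delta/2$, because $w^k\ge2X^k$ on $D$.

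In the remaining case, (16) shows that $D'=D\setminus H$ has $X^0(D')\ge\Delta/2\ge1/2$. It then suffices that
$$|F_3\cap D'|\ge8\Lambda X^0(D'),\tag{17}$$
since the right-hand side is at least $\Delta$. The left-hand side has mean $16\Lambda X^0(D')\ge8\Lambda$. So (17) fails with probability at most $e^{-\Lambda}$.

The event (17) depends only on $D'$, and few sets $D'$ can arise. An edge of $E\setminus H$ lies in $\delta(W)$ exactly when the $F_2$-path between its ends has an odd number of edges in $\delta(W)$. Hence $k$ and $\delta(W)\cap F_2$ determine $D'$. Moreover, $|\delta(W)\cap F_2|\le|Q|\le R-1$ and $|F_2|\le n-1$. There are thus at most $Kn^{R-1}$ sets $D'$, and all of them satisfy (17) with probability at least $19/20$. □

**Lemma 9.** *With probability at least $2/5$, the output costs at most*
$$O\!\left(\frac{n+\Lambda\,2^{4d^2}}{2^d}\right)c(x).$$

*Proof.* If $\tau=m$, then $F_2$ is empty. Otherwise (4) gives $c^0x^0\ge\ell\,c^0_{e_\tau}$, while each edge of $F_2$ costs at most $c^0_{e_\tau}$. In both cases
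$$c^0(F_2)\le(n/\ell)\,c(x).$$

In the event of Lemma 8, Jain's theorem gives $c^k(E^k)\le4c^kX^k$. Apart from $F_2$, the output then costs at most
$$C=c^0(F_1)+c^0(F_3)+4\sum_{k\in\mathcal K}p^kc^kX^k .$$
By Lemma 6,
$$\mathbb E\,c^0(F_1)\le384\Lambda NL^2\,c^0x^0,\qquad\mathbb E\,X^k\le(24NL^3/\eta)\,x^k .$$
Also $\mathbb E\,c^0(F_3)\le16\Lambda\,\mathbb E[c^0X^0]$. Together these give
$$\mathbb E\,C\le768\Lambda\,(NL^3/\eta)\,c(x).$$
By Markov's inequality, $C$ is at most twice this bound with probability at least $1/2$. This event and that of Lemma 8 occur together with probability at least $2/5$. The claim follows from (14) and $\ell\ge2^{d-1}$. □

*Proof of Theorem 1(d).* Let $d=\lfloor\frac12\sqrt{\log(n/\Lambda)}\rfloor$. Since $\Lambda\le n/16$, we have $1\le d\le\lceil\log n\rceil$ and $\Lambda2^{4d^2}\le n$.

Solve the relaxation of $(SD_3)$. Its solution expresses an optimal vector as a convex combination of projections of points in the blocks $B(d,\tau)$. One of these points costs at most $LP(SD_3)$. By Lemma 9, with probability at least $2/5$, rounding it gives a solution of cost
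$$O(n/2^d)\cdot LP(SD_3)=O\!\left(n\cdot2^{-\frac12\sqrt{\log(n/\Lambda)}}\right)\cdot LP(SD_3).$$
By (14), each sampling tree has at most $N=O(n)$ vertices, so the rounding runs in expected polynomial time. Repeating it until the cost bound is met takes at most $5/2$ attempts in expectation. □

## References

[1] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[2] I. M. Bomze, M. Chimani, M. Jünger, I. Ljubić, P. Mutzel, and B. Zey. Solving two-stage stochastic Steiner tree problems by two-stage branch-and-cut. In *ISAAC*, pages 427–439, 2010.

[3] C. C. Carøe and R. Schultz. Dual decomposition in stochastic integer programming. *Operations Research Letters*, 24:37–45, 1999.

[4] M. Charikar, M. Hajiaghayi, and H. Karloff. Improved approximation algorithms for label cover problems. *Algorithmica*, 61:190–206, 2011.

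[5] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. In *FOCS*, 2005.

[6] E. Chlamtáč, Y. Makarychev, and A. Vakilian. Approximating red-blue set cover and minimum monotone satisfying assignment. arXiv:2302.00213.

[7] D. Cifuentes, S. S. Dey, and J. Xu. Lagrangian dual for integer optimization with zero duality gap that admits decomposition. arXiv:2411.12085.

[8] K. Dhamdhere, R. Ravi, and M. Singh. On two-stage stochastic minimum spanning trees. In *IPCO*, 2005.

[9] Z. Friggstad, J. Könemann, Y. Kun-Ko, A. Louis, M. Shadravan, and M. Tulsiani. Linear programming hierarchies suffice for directed Steiner tree. In *IPCO*, 2014.

[10] A. Gupta, M. Hajiaghayi, and A. Kumar. Stochastic Steiner tree with non-uniform inflation. In *APPROX-RANDOM*, LNCS 4627, pages 134–148, 2007.

[11] A. Gupta, R. Krishnaswamy, and R. Ravi. Online and stochastic survivable network design. In *STOC*, pages 685–694, 2009.

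[12] A. Gupta and A. Kumar. A constant-factor approximation for stochastic Steiner forest. In *STOC*, 2009.

[13] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1):39–60, 2001.

[14] I. Ljubić, P. Mutzel, and B. Zey. Stochastic survivable network design problems. Preprint, University of Vienna and TU Dortmund.

[15] I. Ljubić, P. Mutzel, and B. Zey. Stochastic survivable network design problems: Theory and practice. *European Journal of Operational Research*, 256(2):333–348, 2017.

[16] T. L. Magnanti and S. Raghavan. Strong formulations for network design problems with connectivity requirements. *Networks*, 45(2):61–79, 2005.

[17] T. Rothvoß. Directed Steiner tree and the Lasserre hierarchy. arXiv:1111.5473.

[18] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2):177–192, 1970.

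[19] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411–430, 1990.

[20] B. Zey. ILP formulations for the two-stage stochastic Steiner tree problem. arXiv:1611.04324.
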